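\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\Sch}{\mathcal{S}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\sgn}{sgn}

\title{Random ReLU Neural Networks as Absolutely Convergent Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
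\maketitle

\begin{abstract}
We revisit shallow ReLU networks whose activation thresholds form a Poisson process. Parhi, Bohra, El Biari, Pourya, and Unser showed that such a network is a random tempered generalized function, computed its characteristic functional, and identified it as the only continuous piecewise linear solution of a stochastic differential equation. We give a short, elementary proof of their theorem in full. Once every neuron is oriented to be inactive at the origin, a single expectation shows that the network is an absolutely convergent series in a Banach space of continuous functions. Measurability, the characteristic functional, and the differential equation then follow term by term, and uniqueness reduces to Liouville's theorem. The argument needs neither the Bochner--Minlos theorem nor a right inverse of the whitening operator on generalized functions. It also covers output weights that have only a fractional moment.
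\end{abstract}

\section{Introduction}

A network with one hidden layer of $N$ rectified linear units computes
\[
  x \mapsto \sum_{j=1}^N v_j \ReLU(u_j^\T x - t_j), \qquad x \in \R^d,
\]
where $\ReLU(a) = \max\{a,0\}$, the output weights $v_j$ and the biases $t_j$ are real, and the input weights $u_j$ may be taken on the unit sphere $\Sph$. Networks with random parameters have long been studied through their Gaussian limits at infinite width \citep{neal}.

\citet{parhi2025random} proposed a model that can be analyzed exactly without such a limit. The pairs $(u_j,t_j)$ are the points of a homogeneous Poisson process on $\Sph \times \R$, the $v_j$ are i.i.d., and each of the infinitely many neurons receives an affine correction that enforces boundary conditions at the origin. Their main result (Theorem~9, in Section~4 of their paper) says that this network is a generalized stochastic process with an explicit characteristic functional, and that it is the unique continuous piecewise linear (CPwL) solution of a stochastic differential equation (SDE) driven by impulsive noise.

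This paper derives that result from one inequality. For the pointwise boundary conditions, the correction merely turns each neuron so that it faces away from the origin, and the network is
\begin{equation}\label{eq:intro}
  s^0(x) = \sum_{j \ge 1} v_j \ReLU\bigl(\sgn(t_j)\, u_j^\T x - |t_j|\bigr).
\end{equation}
The $j$th neuron is at most $|x|$, and it vanishes unless $|x| > |t_j|$. Hence
\begin{equation}\label{eq:M}
  |s^0(x)| \le M (1+|x|)^3, \qquad M := \sum_{j \ge 1} \frac{|v_j|}{(1+|t_j|)^2},
\end{equation}
and $M$ has finite mean as soon as the weights do. Thus \eqref{eq:intro} converges absolutely in a weighted supremum norm, and continuous linear maps can be applied to it one neuron at a time.

\subsection{Contributions}

The theorem belongs to \citet{parhi2025random}. Our contribution is its proof.

\paragraph{A Direct Construction} We build the network first, on the given probability space, and obtain the noise as its image under the whitening operator. No probability measure has to be constructed on a dual space, so there is no positive definiteness or continuity of a functional to verify. The networks with mollified boundary conditions come from \eqref{eq:intro} by subtracting one affine function.

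\paragraph{A Self-Contained Argument} We prove everything that we need about ReLU neurons and Poisson sums. Beyond basic integration and Fourier analysis, two classical results are quoted. One is the Radon inversion theorem, which is needed to state the SDE. The other is the inner regularity of Borel measures, which is used only to pass from pathwise uniqueness to uniqueness in law.

\paragraph{Heavier Tails} After a change of one exponent, the same proof works for weights with any positive absolute moment, such as Cauchy weights. The original theorem assumes a first moment.

\subsection{Related Work}

The only earlier proof that we know of is the one in \citet[Appendix~A]{parhi2025random}. It realizes the noise on the dual of a space of compactly supported Radon transforms, and shows that the noise is tempered by adapting a theorem of \citet{fageot2014}. It then inverts the whitening operator modulo harmonic polynomials with the open mapping theorem, and matches this inverse with right inverses from \citet{parhi2021}, \citet{unser2023}, and \citet{parhi2025function}. It ends with a criterion of \citet{fageot2019}, the Bochner--Minlos theorem, and a limit in the mollification parameter. None of these steps occurs below. We do retain from that paper the model and its kernels, the observation that the network has finite width on compact sets, and the role of harmonic polynomials. The conditioning argument in Lemma~\ref{lem:campbell} also appears there. It is a standard proof of Campbell's theorem, for which see \citet{kingman}. The whitening identity for a single neuron is due to \citet{ongie} and \citet{parhi2021}.

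The closest precedent for our method is \citet{dalang}. They prove that L\'evy white noise is tempered by showing that its primitive grows polynomially and then differentiating. We follow the same order, with the Laplacian as the derivative and with \eqref{eq:M} in place of a law of large numbers. Building a random field from the hyperplanes that separate a point from the origin goes back to \citet{chentsov} and, for Poisson hyperplanes, to \citet{mandelbrot}; see also \citet{ferrari}. The gradient of \eqref{eq:intro} is a field of this kind. Finally, \citet{klusowski} use neurons that are inactive at the origin to represent first-order Taylor remainders.

\section{Generalized Stochastic Processes}\label{sec:gsp}

Fix $d \ge 1$ and a probability space $(\Omega,\mathcal F,\Prob)$. We write $|x|$ for the Euclidean norm, $\Sch(\R^d)$ for the real Schwartz space, and $\Sch'(\R^d)$ for its dual. Duals carry the weak-$*$ topology and the associated Borel $\sigma$-algebra $\mathcal B$. The proofs read the same for the strong topology. For the duals in this paper, $\mathcal B$ is also the cylindrical $\sigma$-algebra \citep{fernique}, so these conventions agree with those of \citet{parhi2025random}.

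\begin{definition}
Given a space $\mathcal N$ of test functions, we call a measurable map $s \colon (\Omega,\mathcal F) \to (\mathcal N',\mathcal B(\mathcal N'))$ a \emph{generalized stochastic process}. Its \emph{characteristic functional} is $\varphi \mapsto \E[e^{i\langle s,\varphi\rangle}]$. It is \emph{Gaussian} if every $\langle s,\varphi\rangle$ is a Gaussian, possibly constant, random variable.
\end{definition}

Our networks will lie in a much smaller space than $\Sch'(\R^d)$. Let $\X$ consist of the continuous $f \colon \R^d \to \R$ with $f(x) = o(|x|^3)$ at infinity, normed by
\begin{equation}\label{eq:X}
  \|f\|_\X = \sup_{x \in \R^d} \frac{|f(x)|}{(1+|x|)^3}.
\end{equation}
This space is isometric to $C_0(\R^d)$, so it is a separable Banach space. Its inclusion in $\Sch'(\R^d)$ is continuous, because
\begin{equation}\label{eq:embed}
  |\langle f,\varphi\rangle| \le \|f\|_\X \int_{\R^d} (1+|x|)^3 |\varphi(x)| \dd x .
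\end{equation}
Every random element of $\X$ is therefore a generalized stochastic process.

We call a continuous function \emph{CPwL} if each bounded set is covered by finitely many polyhedra on each of which the function is affine. Every ball then contains a nonempty open set on which the function is affine.

\section{The Radon Transform and the Whitening Operator}\label{sec:radon}

Let $Z = \Sph \times \R$. We write its points as $z = (u,t)$, and $\mathrm{d}z$ for the product of surface measure and Lebesgue measure. The Radon transform $\Rad\varphi(u,t)$ is the integral of $\varphi \in \Sch(\R^d)$ over the hyperplane $\{x : u^\T x = t\}$. It is an even function of $z$. The range $\Sch_\Rad = \Rad(\Sch(\R^d))$ inherits the Schwartz topology of functions on $Z$. Let $\Rad^*$ be the adjoint of $\Rad$, and let $K = \frac12 (2\pi)^{1-d} (-\partial_t^2)^{(d-1)/2}$.

\begin{proposition}[Radon inversion; \citealp{ludwig,helgason}]
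The map $\Rad$ is a homeomorphism of $\Sch(\R^d)$ onto $\Sch_\Rad$, and $\Rad^* K \Rad \varphi = \varphi$ for all $\varphi \in \Sch(\R^d)$.
\end{proposition}

The \emph{whitening operator} $T = K \Rad \Delta$ is defined on $\Sch'(\R^d)$ as the transpose of $\Delta \Rad^* K \colon \Sch_\Rad \to \Sch(\R^d)$. In other words, $T \colon \Sch'(\R^d) \to \Sch_\Rad'$ is the continuous map given by
\begin{equation}\label{eq:T}
  \langle Tf, \Rad\varphi\rangle = \langle f, \Delta\varphi\rangle, \qquad \varphi \in \Sch(\R^d).
\end{equation}
We use nothing else about $T$. Note that $Tf = 0$ if and only if $\Delta f = 0$.

\section{Random ReLU Neural Networks as Convergent Series}\label{sec:main}

This section recalls the model of \citet{parhi2025random} and states the theorem.

\begin{definition}
The law $\Prob_V$ of a real random variable $V$ is \emph{admissible} if $\Prob_V(\{0\}) = 0$ and $\E|V| < \infty$.
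\end{definition}

Let $z_j = (u_j,t_j)$, $j \ge 1$, be the points of a Poisson process on $Z$ with intensity $\lambda \dd z$, where $\lambda > 0$. Let the $v_j$ be i.i.d.\ with law $\Prob_V$ and independent of the points. The \emph{impulsive noise} is $w = \sum_j v_j (\delta_{z_j} + \delta_{-z_j})/2$. Since the members of $\Sch_\Rad$ are even, this means that
\begin{equation}\label{eq:noise}
  \langle w,\psi\rangle = \sum_{j \ge 1} v_j \psi(z_j), \qquad \psi \in \Sch_\Rad .
\end{equation}

We next describe the boundary conditions. For $\varepsilon > 0$, let $g_d^\varepsilon$ be the centered Gaussian density on $\R^d$ with covariance $\varepsilon I$. Put
\[
  P_0 f(x) = f(0) + x^\T \nabla f(0), \qquad P_\varepsilon f = P_0(g_d^\varepsilon * f),
\]
where $P_0$ acts on those $f$ that are smooth near the origin, and $P_\varepsilon$ acts on all of $\Sch'(\R^d)$. Each of these linear maps has affine values and fixes affine functions. For $\varepsilon > 0$, the coefficients of $P_\varepsilon f$ are pairings of $f$ with $g_d^\varepsilon$ and $-\nabla g_d^\varepsilon$, so $P_\varepsilon$ is bounded on $\X$ by \eqref{eq:embed}. For $\varepsilon \ge 0$, the SDE is
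\begin{equation}\label{eq:SDE}
  Ts \overset{\mathcal L}{=} w \qquad \text{subject to} \qquad P_\varepsilon s = 0,
\end{equation}
where $\overset{\mathcal L}{=}$ is equality in law. Written out, the constraint is $[(\partial^m g_d^\varepsilon) * s](0) = 0$ for $|m| \le 1$ when $\varepsilon > 0$, and $\partial^m s(0) = 0$ for $|m| \le 1$ when $\varepsilon = 0$. A \emph{tempered weak solution} is a random element of $\Sch'(\R^d)$, on any probability space, that satisfies \eqref{eq:SDE}, with the constraint holding almost surely.

The corrected neuron with parameter $z = (u,t)$ is
\begin{equation}\label{eq:kernel}
  \rho_z^\varepsilon(x) = \ReLU(u^\T x - t) - \frac{u^\T x - t}{2} - \frac{(g_1^\varepsilon * |\cdot|)(t)}{2} + u^\T x\, \frac{(g_1^\varepsilon * \sgn)(t)}{2}.
\end{equation}
Its pointwise limit $\rho_z^0$ as $\varepsilon \to 0$ is obtained by omitting the convolutions. The \emph{random ReLU neural network} is
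\begin{equation}\label{eq:series}
  s^\varepsilon = \sum_{j \ge 1} v_j\, \rho_{z_j}^\varepsilon, \qquad \varepsilon \ge 0.
\end{equation}
In the notation of \citet{parhi2025random}, $s^\varepsilon$ and $s^0$ are $s^\varepsilon_{\ReLU}$ and $s_{\ReLU}$, and $\rho_z^\varepsilon(x)$ is the kernel $k_x^\varepsilon(z)$ of the integral operator $\mathrm T_{\ReLU}^{\dagger\varepsilon}$. The adjoint of that operator is $\mathrm T_{\ReLU}^{\dagger\varepsilon*}\{\varphi\}(z) = \langle \rho_z^\varepsilon,\varphi\rangle$.

The next proposition collects what we need about one neuron.

\begin{proposition}\label{prop:neuron}
Let $\varepsilon \ge 0$, and let $z = (u,t) \in Z$ with $t \ne 0$.
\begin{enumerate}
  \item[(a)] We have $\rho_z^0(x) = \ReLU(\sgn(t)\, u^\T x - |t|)$. This function vanishes for $|x| \le |t|$, satisfies $\|\rho_z^0\|_\X \le (1+|t|)^{-2}$, and depends continuously on $z$ as an element of $\X$.
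  \item[(b)] We have $\rho_z^\varepsilon = \rho_z^0 - P_\varepsilon \rho_z^0$.
  \item[(c)] We have $\langle \rho_z^\varepsilon, \Delta\varphi\rangle = \Rad\varphi(z)$ for all $\varphi \in \Sch(\R^d)$.
\end{enumerate}
\end{proposition}

We can now state the theorem, with the mollified and limiting cases together.

\begin{theorem}[\citealp{parhi2025random}]\label{thm:main}
Let $\lambda > 0$ and $\varepsilon \ge 0$, and let $\Prob_V$ be admissible.
\begin{enumerate}
  \item The network $s^\varepsilon$ is a measurable map $(\Omega,\mathcal F) \to (\Sch'(\R^d),\mathcal B(\Sch'(\R^d)))$. Almost surely, \eqref{eq:series} converges absolutely in $\X$ to a CPwL function, and $s^\varepsilon \to s^0$ in $\X$ as $\varepsilon \to 0$.

  \item For every $\varphi \in \Sch(\R^d)$,
  \begin{equation}\label{eq:cf}
    \E\bigl[e^{i\langle s^\varepsilon,\varphi\rangle}\bigr]
    = \exp\left( \lambda \int_\R \int_Z \bigl( e^{iv\langle \rho_z^\varepsilon,\varphi\rangle} - 1 \bigr) \dd z \dd\Prob_V(v) \right).
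  \end{equation}

  \item The noise $w$ is a random element of $\Sch_\Rad'$. Almost surely, $Ts^\varepsilon = w$ and $P_\varepsilon s^\varepsilon = 0$. In particular, $s^\varepsilon$ solves \eqref{eq:SDE}.

  \item Every tempered weak solution $s^\star$ of \eqref{eq:SDE} has, on its own probability space, an almost sure decomposition
  \[
    s^\star = \tilde s + h, \qquad \tilde s \overset{\mathcal L}{=} s^\varepsilon,
  \]
  where $h$ is a harmonic polynomial that is zero or has degree at least $2$. If $s^\star$ is CPwL, then $h = 0$, so $s^\varepsilon$ is the unique CPwL solution in law. If $Ts^\star = w$ almost surely, then $\tilde s = s^\varepsilon$ almost surely.
\end{enumerate}
\end{theorem}

\begin{remark}
An independent copy of $s^\varepsilon$ also solves \eqref{eq:SDE}, which is why Item~4 involves $\tilde s$. That item gives uniqueness in both senses, in law and pathwise. The proof also shows that any $s^\star$ with $Ts^\star \overset{\mathcal L}{=} w$ is almost surely a polynomial near the origin. Thus $P_0 s^\star$ is defined, and no convention for derivatives at a kink is required.
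\end{remark}

The proof is given in Appendix~\ref{app:main}. Item~1 comes from $\E[M] < \infty$. Pairing the series with $\varphi$ produces a Poisson sum, which gives Item~2, and pairing it with $\Delta\varphi$ gives Item~3. For Item~4, two solutions with the same noise differ by a harmonic polynomial, and a polynomial that is affine on an open set is affine everywhere.

\section{Further Properties of Random ReLU Neural Networks}\label{sec:further}

We record two consequences, both proved in Appendix~\ref{app:further}. The first was obtained by \citet{parhi2025random} from the characteristic functional. It can also be read off from the series.

\begin{corollary}\label{cor:nongauss}
Under the hypotheses of Theorem~\ref{thm:main}, the process $s^\varepsilon$ is not Gaussian.
\end{corollary}

The second relaxes the moment assumption.

\begin{corollary}\label{cor:heavy}
Suppose only that $\E|V|^p < \infty$ for some $p \in (0,1]$. Then Theorem~\ref{thm:main} holds with the exponent $3$ in the definition of $\X$ replaced by $1 + 2/p$.
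\end{corollary}

This includes all $\alpha$-stable laws with $0 < \alpha \le 2$. The condition is the one that \citet{fageot2014} found to be sufficient, and \citet{dalang} found to be necessary, for a L\'evy white noise on $\R^d$ to be tempered.

\section{Conclusion}

A Poisson ReLU network is an absolutely convergent series in a weighted space of continuous functions, and its law and differential equation follow from this fact. The Poisson assumption matters only for the explicit formula \eqref{eq:cf}. The rest of the proof applies to any random sequence of neurons for which, almost surely, $t_j \ne 0$, $|t_j| \to \infty$, and $M < \infty$. It may therefore be useful for models with dependent weights or thresholds.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We begin with the computations for one neuron.

\begin{proof}[Proof of Proposition~\ref{prop:neuron}]
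The first two terms of \eqref{eq:kernel} add up to $f(x) := \frac12 |u^\T x - t|$.

(a) With $a = \sgn(t)(u^\T x - t)$, formula \eqref{eq:kernel} reads $\rho_z^0(x) = \frac12(|a| + a) = \ReLU(a)$. This is zero for $|x| \le |t|$ and lies in $[0,|x|]$ otherwise, which gives the norm bound. If $t$ and $t'$ have the same sign, then $\|\rho^0_{(u,t)} - \rho^0_{(u',t')}\|_\X \le |u-u'| + |t-t'|$, since $\ReLU$ is $1$-Lipschitz.

(b) For $\varepsilon = 0$, part (a) gives $P_0\rho_z^0 = 0$. Let $\varepsilon > 0$. The marginal of $g_d^\varepsilon$ in the direction $u$ is $g_1^\varepsilon$, so $(g_d^\varepsilon * f)(x) = \frac12 (g_1^\varepsilon * |\cdot|)(t - u^\T x)$. Taking the value and the gradient at $x = 0$ shows that the last two terms of \eqref{eq:kernel} add up to $-P_\varepsilon f$. Thus $\rho_z^\varepsilon = f - P_\varepsilon f$. We may replace $f$ by $\rho_z^0$ here, because their difference is affine.

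(c) Affine functions annihilate $\Delta\varphi$, so only the first term of \eqref{eq:kernel} contributes. Choose orthonormal coordinates with $x_1 = u^\T x$, and put $\phi = \Rad\varphi(u,\cdot)$. The integral of $\Delta\varphi$ over $x_2,\dots,x_d$ is $\phi''(x_1)$. Hence
\[
  \langle \rho_z^\varepsilon,\Delta\varphi\rangle = \int_t^\infty (x_1 - t)\,\phi''(x_1) \dd x_1 = \phi(t). \qedhere
\]
\end{proof}

The only fact that we need about Poisson sums is the following one. Let $\nu = \lambda\, \Prob_V \otimes \mathrm{d}z$, a measure on $\R \times Z$.

\begin{lemma}[Campbell's formulas]\label{lem:campbell}
Let $F \in L^1(\nu)$ be real-valued, and put $F_j = F(v_j,z_j)$. Then
\[
  \E \sum_j |F_j| = \int |F| \dd\nu, \qquad
  \E \exp\Bigl( i \sum_j F_j \Bigr) = \exp \int (e^{iF} - 1) \dd\nu .
\]
\end{lemma}

\begin{proof}
Let $D_r = \{(v,u,t) : |t| \le r\}$ and $m = \nu(D_r)$. By the definition of the model, the pairs $(v_j,z_j)$ in $D_r$ form an i.i.d.\ sample from $m^{-1}\nu|_{D_r}$ whose size is an independent Poisson variable with mean $m$. Conditioning on the size gives $\E \sum_{|t_j| \le r} |F_j| = \int_{D_r} |F| \dd\nu$ and
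\[
  \E \exp\Bigl( i \sum_{|t_j| \le r} F_j \Bigr)
  = \sum_{n \ge 0} \frac{e^{-m}}{n!} \Bigl( \int_{D_r} e^{iF} \dd\nu \Bigr)^n
  = \exp \int_{D_r} (e^{iF} - 1) \dd\nu .
\]
Let $r \to \infty$. The first formula follows by monotone convergence, so $\sum_j F_j$ converges absolutely almost surely. The second follows by dominated convergence, since $|e^{iF} - 1| \le |F|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Item 1.} By Lemma~\ref{lem:campbell}, the variable $M$ in \eqref{eq:M} satisfies
\[
  \E[M] = \lambda\, \E|V| \int_Z \frac{\mathrm{d}z}{(1+|t|)^2} = 2\lambda\, |\Sph|\, \E|V| < \infty .
\]
So, almost surely, $M < \infty$, no $t_j$ is zero, and $|t_j| \to \infty$. We work on this event, and set $s^\varepsilon = 0$ and $w = 0$ outside it.

Proposition~\ref{prop:neuron}(a) gives $\sum_j \|v_j \rho^0_{z_j}\|_\X \le M$. Hence the series for $s^0$ converges absolutely in $\X$, and $s^0$ is measurable as a limit of measurable partial sums. On the ball $\{|x| \le r\}$, only the finitely many neurons with $|t_j| < r$ contribute. Therefore $s^0$ is CPwL and vanishes for $|x| \le \delta := \min_j |t_j|$, where $\delta > 0$.

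For $\varepsilon > 0$, apply the bounded operator $I - P_\varepsilon$ term by term. By Proposition~\ref{prop:neuron}(b), the series \eqref{eq:series} converges absolutely in $\X$ and
\[
  s^\varepsilon = s^0 - P_\varepsilon s^0 .
\]
This identity is trivial for $\varepsilon = 0$. Thus, for every $\varepsilon \ge 0$, the network $s^\varepsilon$ is a random element of $\X$, and hence of $\Sch'(\R^d)$. It is CPwL, is affine near the origin, and satisfies $P_\varepsilon s^\varepsilon = 0$. Finally, the coefficients of $P_\varepsilon s^0$ are bounded by $M \int_{|x| > \delta} (1+|x|)^3 (g_d^\varepsilon + |\nabla g_d^\varepsilon|) \dd x$, which tends to $0$ with $\varepsilon$.

\medskip
\emph{Item 2.} By \eqref{eq:embed}, we may pair the series with a test function term by term:
\begin{equation}\label{eq:pair}
  \langle s^\varepsilon,\varphi\rangle = \sum_j v_j \langle \rho^\varepsilon_{z_j},\varphi\rangle \qquad \text{for all } \varphi \in \Sch(\R^d).
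\end{equation}
By \eqref{eq:embed} and Proposition~\ref{prop:neuron}(a,b), the function $F(v,z) = v\langle \rho_z^\varepsilon,\varphi\rangle$ is bounded in absolute value by a constant times $|v|(1+|t|)^{-2}$ for $t \neq 0$. So $F \in L^1(\nu)$, and Lemma~\ref{lem:campbell} gives \eqref{eq:cf}.

\medskip
\emph{Item 3.} By \eqref{eq:T}, \eqref{eq:pair}, and Proposition~\ref{prop:neuron}(c),
\begin{equation}\label{eq:white}
  \langle Ts^\varepsilon,\Rad\varphi\rangle = \langle s^\varepsilon,\Delta\varphi\rangle = \sum_j v_j \Rad\varphi(z_j) \qquad \text{for all } \varphi \in \Sch(\R^d).
\end{equation}
So the series \eqref{eq:noise} converges and $w = Ts^\varepsilon$. Since $T$ is continuous, $w$ is a random element of $\Sch_\Rad'$. The boundary condition was checked in Item~1.

\medskip
\emph{Item 4, pathwise.} Let $\mathcal A$ be the set of $f \in \X$ that are affine near the origin and satisfy $P_\varepsilon f = 0$. We have seen that $s^\varepsilon \in \mathcal A$. Suppose that $f \in \mathcal A$, $f^\star \in \Sch'(\R^d)$, and $Tf^\star = Tf$. By \eqref{eq:T}, the difference $h = f^\star - f$ satisfies $\Delta h = 0$. Its Fourier transform is then supported at the origin, so $h$ is a harmonic polynomial.

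Assume also that $P_\varepsilon f^\star = 0$. If $h$ is affine, then $h = P_\varepsilon h = 0$, so $h$ is zero or has degree at least $2$. If, moreover, $f^\star$ is CPwL or lies in $\mathcal A$, then $f$ and $f^\star$ are both affine on some nonempty open set. The polynomial $h$ is then affine, and hence zero. Taking $f = s^\varepsilon$ settles the case $Ts^\star = w$. We have also shown that $T$ is injective on $\mathcal A$.

\medskip
\emph{Item 4, in law.} It remains to invert this injection measurably. The set $\mathcal A$ is Borel in $\X$, since its members that are affine on $\{|x| \le 1/n\}$ form a closed set for each $n$. For a Borel probability measure on a complete separable metric space, the measure of a Borel set is the supremum of the measures of its compact subsets \citep[Theorem~17.11]{kechris}. So there is a $\sigma$-compact set $\mathcal C \subset \mathcal A$ with $s^\varepsilon \in \mathcal C$ almost surely. For every closed $G \subset \X$, the set $T(\mathcal C \cap G)$ is $\sigma$-compact, and hence Borel. Therefore $T(\mathcal C)$ is Borel, and so is the inverse map $\Phi \colon T(\mathcal C) \to \mathcal C$. Extend $\Phi$ by zero to $\Sch_\Rad'$.

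Almost surely, $w \in T(\mathcal C)$ and $\Phi(w) = s^\varepsilon$. Given $s^\star$ with $Ts^\star \overset{\mathcal L}{=} w$, put $\tilde s = \Phi(Ts^\star)$. Then $\tilde s$ has the law of $s^\varepsilon$. Almost surely $Ts^\star \in T(\mathcal C)$, so that $\tilde s \in \mathcal A$ and $T\tilde s = Ts^\star$. The pathwise argument with $f = \tilde s$ and $f^\star = s^\star$ completes the proof.
\end{proof}

\section{Proofs of Corollaries~\ref{cor:nongauss} and~\ref{cor:heavy}}\label{app:further}

\begin{proof}[Proof of Corollary~\ref{cor:nongauss}]
Take a nonzero test function $\varphi \ge 0$ with compact support. The set $B = \{z : \Rad\varphi(z) > 0\}$ has finite positive measure. By \eqref{eq:white}, the variable $\langle s^\varepsilon,\Delta\varphi\rangle$ is zero if $B$ contains no point $z_j$. Since $\Prob_V(\{0\}) = 0$, it is almost surely nonzero if $B$ contains exactly one point. Both events have positive probability. A nonconstant random variable with an atom is not Gaussian.
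\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:heavy}]
With the new exponent, the bound in Proposition~\ref{prop:neuron}(a) becomes $\|\rho_z^0\|_\X \le (1+|t|)^{-2/p}$. Put $a_j = |v_j|(1+|t_j|)^{-2/p}$ and redefine $M = \sum_j a_j$. Lemma~\ref{lem:campbell} gives $\E \sum_j a_j^p < \infty$. Since $\ell^p \subset \ell^1$, we have $M < \infty$ almost surely, as required for Item~1.

In Item~2, we now have $|F|^p \in L^1(\nu)$. The passage to the limit in the second formula of Lemma~\ref{lem:campbell} remains valid, because $\sum_j |F_j| < \infty$ almost surely and $|e^{iF} - 1| \le 2|F|^p$. No other part of the proof uses an assumption on $\Prob_V$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Chentsov(1957)]{chentsov}
N.~N. Chentsov.
L\'evy Brownian motion for several parameters and generalized white noise.
\emph{Theory of Probability and Its Applications}, 2(2):265--266, 1957.

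\bibitem[Dalang and Humeau(2017)]{dalang}
R.~C. Dalang and T.~Humeau.
L\'evy processes and L\'evy white noise as tempered distributions.
\emph{The Annals of Probability}, 45(6B):4389--4418, 2017.

\bibitem[Fageot et~al.(2014)]{fageot2014}
J.~Fageot, A.~Amini, and M.~Unser.
On the continuity of characteristic functionals and sparse stochastic modeling.
\emph{Journal of Fourier Analysis and Applications}, 20:1179--1211, 2014.

\bibitem[Fageot and Unser(2019)]{fageot2019}
J.~Fageot and M.~Unser.
Scaling limits of solutions of linear stochastic differential equations driven by L\'evy white noises.
\emph{Journal of Theoretical Probability}, 32(3):1166--1189, 2019.

\bibitem[Fernique(1967)]{fernique}
X.~Fernique.
Processus lin\'eaires, processus g\'en\'eralis\'es.
\emph{Annales de l'Institut Fourier}, 17(1):1--92, 1967.

\bibitem[Ferrari et~al.(2022)]{ferrari}
P.~A. Ferrari, C.~Franceschini, D.~G.~E. Grevino, and H.~Spohn.
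Hard rod hydrodynamics and the L\'evy Chentsov field.
arXiv:2211.11117, 2022.

\bibitem[Helgason(2011)]{helgason}
S.~Helgason.
\emph{Integral Geometry and Radon Transforms}.
Springer, 2011.

\bibitem[Kechris(1995)]{kechris}
A.~S. Kechris.
\emph{Classical Descriptive Set Theory}.
Springer, 1995.

\bibitem[Kingman(1993)]{kingman}
J.~F.~C. Kingman.
\emph{Poisson Processes}.
Oxford University Press, 1993.

\bibitem[Klusowski and Barron(2016)]{klusowski}
J.~M. Klusowski and A.~R. Barron.
Risk bounds for high-dimensional ridge function combinations including neural networks.
arXiv:1607.01434, 2016.

\bibitem[Ludwig(1966)]{ludwig}
D.~Ludwig.
The Radon transform on Euclidean space.
\emph{Communications on Pure and Applied Mathematics}, 19:49--81, 1966.

\bibitem[Mandelbrot(1975)]{mandelbrot}
B.~B. Mandelbrot.
Fonctions al\'eatoires pluri-temporelles: approximation poissonienne du cas brownien et g\'en\'eralisations.
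\emph{Comptes Rendus de l'Acad\'emie des Sciences de Paris, S\'erie A}, 280:1075--1078, 1975.

\bibitem[Neal(1996)]{neal}
R.~M. Neal.
\emph{Bayesian Learning for Neural Networks}.
Springer, 1996.

\bibitem[Ongie et~al.(2020)]{ongie}
G.~Ongie, R.~Willett, D.~Soudry, and N.~Srebro.
A function space view of bounded norm infinite width ReLU nets: The multivariate case.
In \emph{International Conference on Learning Representations}, 2020.

\bibitem[Parhi et~al.(2025)]{parhi2025random}
R.~Parhi, P.~Bohra, A.~El~Biari, M.~Pourya, and M.~Unser.
Random ReLU neural networks as non-Gaussian processes.
\emph{Journal of Machine Learning Research}, 26, 2025. arXiv:2405.10229.

\bibitem[Parhi and Nowak(2021)]{parhi2021}
R.~Parhi and R.~D. Nowak.
Banach space representer theorems for neural networks and ridge splines.
\emph{Journal of Machine Learning Research}, 22(43):1--40, 2021.

\bibitem[Parhi and Unser(2025)]{parhi2025function}
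R.~Parhi and M.~Unser.
Function-space optimality of neural architectures with multivariate nonlinearities.
\emph{SIAM Journal on Mathematics of Data Science}, 7(1):110--135, 2025.

\bibitem[Unser(2023)]{unser2023}
M.~Unser.
Ridges, neural networks, and the Radon transform.
\emph{Journal of Machine Learning Research}, 24(37):1--33, 2023.

\end{thebibliography}

\end{document}
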